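# Envelopes under the Strict Mangasarian-Fromovitz Constraint Qualification: A Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which functions are value functions of finite dimensional parameterized programs, possibly nonconvex and with uniformly compact feasible sets, in which the Strict Mangasarian-Fromovitz Constraint Qualification (SMFCQ) holds at every optimal solution. For data of class $C^k$, $2\le k<\infty$, they are exactly the lower-$C^1$ functions of finite *rank*, where the rank counts the layers in which semiconvexity fails. The rank also measures the size of the program. Such a function of $m$ parameters with rank $r\ge2$ needs at least $r$ inequality constraints, and $r+m-1$ suffice. Both bounds are attained, and with one parameter the minimum is exactly $r$. We also give a local characterization for analytic data. Our examples include a concave, everywhere twice differentiable function that is not the value function of any such $C^2$ program.

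## 1 Introduction

An envelope theorem turns assumptions on the primitives of a program into regularity of its value function, and when the constraints move with the parameter, the decisive assumption is a constraint qualification. Under the Mangasarian-Fromovitz Constraint Qualification (MFCQ), Gauvin and Tolle [11] and Gauvin and Dubeau [10] obtained bounds on Dini derivatives and Lipschitz continuity. Under the Linear Independence Constraint Qualification (LICQ) the bounds become exact, and in convex dynamic models one obtains the $C^1$ envelopes of Rincón-Zapatero and Santos [18].

Morand, Reffett and Tarafdar [16] showed that exact envelopes survive under the intermediate condition SMFCQ, which amounts to uniqueness of the multiplier (see [17] for later developments). They illustrate the gain with a consumer problem in which LICQ fails and SMFCQ holds. This shows that SMFCQ covers more *programs* than LICQ. It does not show that SMFCQ covers more *value functions*: the consumer's value function has a Lipschitz derivative, and a different program satisfying LICQ would produce it. Nor does it tell us whether SMFCQ places restrictions on the value function beyond those in the envelope theorem.

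Converse results are known for maxima of smooth functions over a fixed index set. When this set is an arbitrary compact space, the maxima are the lower-$C^1$ and lower-$C^2$ functions of Spingarn [23] and Rockafellar [21], refined by Daniilidis and Malick [6] and Duda and Zajíček [8]. Finite dimensional smooth families are studied by Yomdin [26] and Ancona [1]. More recently, Bolte, Le, Pauwels and Vaiter [3] described value functions of bilevel programs on which no qualification is imposed. The converse envelope theorem of Sinander [22] has a different aim, which is to recover a first order condition from the envelope formula. To our knowledge, the value functions compatible with SMFCQ have not been identified.

In this paper we identify them. Take the points at which a function fails to be semiconvex, keep those at which the failure persists along that set, and repeat. Call the number of steps needed to reach the empty set the rank. For programs with uniformly compact feasible sets and a qualification holding at every optimal solution, the value functions are exactly the following.

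| Data | MFCQ | SMFCQ | LICQ |
|---|---|---|---|
| $C^1$ | locally Lipschitz | lower-$C^1$ | lower-$C^1$ |
| $C^k$, $2\le k<\infty$ | locally Lipschitz | **lower-$C^1$ of finite rank** | locally semiconvex |

The entry in bold is our main result. The others are benchmarks, close in spirit to the representation theorems just cited. Three conclusions follow. First, SMFCQ and LICQ produce the same value functions with $C^1$ data, and different ones with $C^2$ data. Second, with $C^2$ data SMFCQ imposes a restriction that even concavity and twice differentiability do not imply. Third, a value function of rank $r\ge2$ reveals that, in any $C^2$ SMFCQ program behind it, $r$ constraints are simultaneously active with zero multipliers at some optimum. With a scalar parameter, $r$ inequality constraints are also enough.

Necessity rests on the observation that curvature can become unbounded only when a positive multiplier tends to zero. For sufficiency, we show that each layer of the rank can be handled by one more constraint in a small quadratic program. The programs we construct are nonconvex, and their number of actions grows with $k$. We prove no converse within the class of convex programs, or for $C^\infty$ data.

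The next section describes the programs and defines the rank. Section 3 proves the characterization and a local version for analytic data. Section 4 contains examples, including those which show that the bounds are sharp. An appendix supplies a parameterization lemma.

## 2 Smooth Programs

Let $S\subset\mathbb R^m$ be nonempty and open. We consider

$$V(s)=\max_{a\in D(s)}f(a,s),\qquad D(s)=\{a\in A\mid g(a,s)\le0,\ h(a,s)=0\},\tag{2.0.1}$$

with $p$ inequality constraints $g^j$ and $q$ equality constraints. By a *$C^k$ program* we mean one that satisfies the following.

**Assumption 1:**

(a) *$A\subset\mathbb R^n$ is open, and $f,g,h$ are jointly $C^k$ on $A\times S$, with $k\ge1$;*

(b) *each $D(s)$ is nonempty, and each $s$ has a neighborhood over which the feasible sets lie in one compact subset of $A$.*

The objective has to be smooth for our question to have content. Otherwise $f=V(a)$ and $h=a-s$ would produce every locally Lipschitz $V$.

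Let $L=f-\lambda g-\mu h$, and let $K(a,s)$ be the set of Karush-Kuhn-Tucker multipliers $(\lambda,\mu)\in\mathbb R^p_+\times\mathbb R^q$. Given a feasible point and a multiplier, $I$ is the set of active constraints. As in [16], it splits into the *binding* constraints $I_b=\{j\in I:\lambda^j>0\}$ and the *saturated* constraints $I_s=I\setminus I_b$.

For $J\subset\{1,\dots,p\}$, let $\Sigma_J$ be the constraint system in which the inequalities in $J$ are turned into equalities. A system is *regular* at a solution if the $a$-gradients of its equalities are linearly independent, and some direction orthogonal to them has a negative inner product with the $a$-gradient of each active inequality.

**Definition 1** *A feasible point satisfies MFCQ if $\Sigma_\emptyset$ is regular there, SMFCQ if it has a multiplier for which $\Sigma_{I_b}$ is regular, and LICQ if $\Sigma_I$ is regular. An SMFCQ program is one in which SMFCQ holds at every optimal solution for every $s\in S$, and similarly for MFCQ and LICQ.*

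Under LICQ every $\Sigma_J$ with $J\subset I$ is regular. If SMFCQ holds and $|I_s|\le1$, then LICQ holds, since the direction in the definition shows that the saturated gradient is not in the span of the others. We use the following known results.

**Proposition 2** *(a) At an optimal solution, MFCQ holds iff $K(a,s)$ is nonempty and bounded (Gauvin [9]), and SMFCQ holds iff $K(a,s)$ is a singleton (Kyparisis [14]).*

*(b) If a $C^1$ system is regular at $(a_0,s_0)$, there is $C$ such that, for all $(a,s)$ near $(a_0,s_0)$, the distance from $a$ to the solution set at $s$ is at most $C$ times the violation of the system at $(a,s)$ (Robinson [19]).*

*(c) The value function of an MFCQ program is locally Lipschitz (Gauvin and Dubeau [10]).*

Let $Z$ be the set of tuples $z=(a,s,\lambda,\mu)$ with $a$ optimal at $s$ and $(\lambda,\mu)\in K(a,s)$, and put $\xi(z)=\nabla_sL(z)$. In an MFCQ program $V$ is continuous and multipliers are locally bounded. Hence $Z$ is *proper over $S$*: a sequence in $Z$ whose parameters converge in $S$ has a subsequence converging in $Z$.

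Now let $V:S\to\mathbb R$ be any locally Lipschitz function, and let $G$ be the closure in $S\times\mathbb R^m$ of the graph of $\nabla V$. This set is proper over $S$, and its fibers are nonempty and have the Clarke gradients as their convex hulls. For $\theta=(\sigma,\xi)\in G$ put

$$e_\theta(s)=[V(\sigma)+\xi\cdot(s-\sigma)-V(s)]_+,\qquad \kappa(\theta)=\sup_{0<|s-\sigma|\le\delta(\sigma)}\frac{e_\theta(s)}{|s-\sigma|^2}\in[0,\infty],$$

where $\delta(\sigma)=\min\{1,\frac12\operatorname{dist}(\sigma,\mathbb R^m\setminus S)\}$. Thus $\kappa$ is the downward curvature that a parabola needs in order to support $V$ from below at $\theta$.

**Definition 3** *A locally Lipschitz $V$ is lower-$C^1$ if $e_{\theta_i}(s_i)=o(|s_i-\sigma_i|)$ whenever $\theta_i=(\sigma_i,\xi_i)\in G$, and $s_i\ne\sigma_i$ tend to a common point of $S$.*

This is equivalent to the definition in [23] (see Daniilidis and Georgiev [5]). Every $C^1$ function is lower-$C^1$.

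**Definition 4** *Let $G_0=G$, and let $G_{j+1}$ be the set of $\theta\in G_j$ such that $\kappa$ is unbounded on the intersection of $G_j$ with every neighborhood of $\theta$. The rank of $V$ is the least $r$ with $G_r=\emptyset$, and is infinite if there is none.*

The value $\infty$ counts as unbounded. The sets $G_j$ are closed in $G$. Shrinking $\delta$ to another positive continuous function changes $\kappa$ by a locally bounded amount, so they depend only on the local behavior of $V$. Rank one means that $V$ is *locally semiconvex*, that is, $V+C|\cdot|^2$ is convex near each point for some $C$. The construction follows the Cantor-Bendixson pattern, which Kechris and Woodin [13] used to rank differentiable functions by a different derivation.

## 3 Characterization of the Value Function

Our main result is the following.

**Theorem 5** *Let $2\le k<\infty$. A function $V:S\to\mathbb R$ is the value function of a $C^k$ SMFCQ program iff it is lower-$C^1$ and has finite rank.*

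*In that case, let $r$ be its rank and $p(V)$ the least number of inequality constraints in such a program. Then $p(V)=0$ if $r=1$, and*

$$r\le p(V)\le r+m-1\qquad\text{if }r\ge2.$$

*For $S=\mathbb R^m$ and every $r\ge2$, each of the two bounds is attained.*

We prove necessity and the lower bound in Section 3.1, sufficiency and the upper bound in Section 3.2, and sharpness in Section 4.2.

### 3.1 Curvature Bounds

Keeping the binding constraints binding is a standard device in sensitivity analysis (see Bonnans and Shapiro [4], Chapter 4). We need to know when the resulting estimates are uniform.

**Lemma 6** *In an SMFCQ program, let $z_i\to z=(a,s,\lambda,\mu)$ in $Z$, and let $t_i\to0$ in $\mathbb R^m$.*

*(a) $V(s_i+t_i)\ge V(s_i)+\xi(z_i)\cdot t_i-o(|t_i|)$.*

*(b) If the data are $C^2$, $I_b(z_i)=J$ for all $i$, and $\Sigma_J$ is regular at $(a,s)$, the error term is $O(|t_i|^2)$.*

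**Proof.** In case (a), put $J=I_b(z)$ and evaluate $L$ at the multiplier of $z$. In case (b), evaluate it at the multiplier of $z_i$. In both cases $\Sigma_J$ is regular at $(a,s)$, the point $a_i$ solves $\Sigma_J$ at $s_i$ for large $i$, and $f=L$ on solutions of $\Sigma_J$.

By Proposition 2(b), there is a solution $a_i'$ of $\Sigma_J$ at $s_i+t_i$ with $|a_i'-a_i|=O(|t_i|)$. Hence

$$V(s_i+t_i)-V(s_i)\ge L(a_i',s_i+t_i)-L(a_i,s_i).$$

In case (a), the gradient of $L$ is continuous and equals $(0,\xi(z))$ at $(a,s)$, and $\xi(z_i)\to\xi(z)$. In case (b), it equals $(0,\xi(z_i))$ at $(a_i,s_i)$, and the Hessians are uniformly bounded. The two estimates follow. ■

Applied to a constant sequence, part (a) gives $\nabla V(s)=\xi(z)$ for every $z$ over a point of differentiability. By properness, every $\theta\in G$ therefore has a *lift*, that is, some $z\in Z$ with $(s,\xi(z))=\theta$.

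**Lemma 7** *In a $C^2$ SMFCQ program, let $z_i\to z$ in $Z$, where $z_i$ lifts $\theta_i\in G$ and $\kappa(\theta_i)\to\infty$. Then LICQ fails at $z$, and*

$$|I_s(z)|\ge\max\{2,\ 1+\liminf_i|I_s(z_i)|\}.$$

**Proof.** Pass to a subsequence along which $I(z_i)$ and $J=I_b(z_i)$ are constant. Then $I_b(z)\subset J\subset I(z_i)\subset I(z)$, so $I_s(z_i)\subset I_s(z)$.

Choose $t_i$ with $0<|t_i|\le\delta(s_i)$ and $e_{\theta_i}(s_i+t_i)/|t_i|^2\to\infty$. The numerators are bounded, so $t_i\to0$. By Lemma 6(b), $\Sigma_J$ is not regular at the limit.

This has two consequences. LICQ fails at $z$, so $|I_s(z)|\ge2$. Also $J\ne I_b(z)$, and any index in $J\setminus I_b(z)$ is saturated at $z$ but not at $z_i$. ■

**Proposition 8** *The value function of an SMFCQ program is lower-$C^1$. If the data are $C^2$, every point of $G_j$, $j\ge1$, has a lift with at least $j+1$ saturated constraints, so the rank is at most $\max\{1,p\}$. For a $C^2$ LICQ program the rank is one.*

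**Proof.** Given sequences as in Definition 3, lift the $\theta_i$. Every subsequence of the lifts has a convergent subsequence, to which Lemma 6(a) applies. So $V$ is lower-$C^1$.

If $\theta\in G_{j+1}$, there are $\theta_i\in G_j$ with $\theta_i\to\theta$ and $\kappa(\theta_i)\to\infty$. Lift them, with at least $j+1$ saturated constraints if $j\ge1$ (by induction), and pass to a limit. By Lemma 7, the limit is a lift of $\theta$ with at least $j+2$ saturated constraints, at which LICQ fails. ■

This proves necessity in Theorem 5. If $r\ge2$, a point of $G_{r-1}$ gives an optimum with at least $r$ saturated constraints, which proves the lower bound. It also yields a generic second order property.

**Corollary 9** *The value function of a $C^2$ SMFCQ program is locally semiconvex on a dense open subset of $S$.*

**Proof.** A relatively open subset of $G$ contained in $G_1$ would be contained in every $G_j$. So $G_1$ is nowhere dense in $G$, and every open subset of $S$ contains a point of differentiability $\sigma$ with $(\sigma,\nabla V(\sigma))\notin G_1$. By Definition 3, this is the only point of $G$ over $\sigma$. By properness, $\kappa$ is bounded over a neighborhood of $\sigma$. ■

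### 3.2 Construction of a Program

By a partition of unity, a locally bounded function on an open set has a smooth strict majorant. Exhausting $S$ by compact sets gives the following variant.

(M) If $c$ is locally bounded on $S\times S$, there is a smooth $\Lambda:S\to\mathbb R_+$ with compact sublevel sets such that $c(\sigma,s)\le\Lambda(\sigma)+\Lambda(s)$.

We first express finite rank as a single inequality. The error $e_\theta$ is bounded by a sum of terms that are quadratic near the base point and linear farther away, like the Huber loss, with one term for each layer.

**Lemma 10** *Let $V$ be lower-$C^1$ of finite rank $r$, and put $d=r-1$. There are continuous functions $\eta_j,\varepsilon_j:G\to\mathbb R_+$, $j=1,\dots,d$, with*

$$\varepsilon_1\le\dots\le\varepsilon_d,\qquad \varepsilon_j(\theta)=0\ \Rightarrow\ \eta_j(\theta)=0,\tag{3.2.1}$$

*and a function $\Lambda$ as in (M), such that for all $\theta=(\sigma,\xi)\in G$ and $s\in S$, with $t=s-\sigma$,*

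$$e_\theta(s)\le\sum_{j=1}^d\min\Big\{\eta_j(\theta)|t|,\frac{|t|^2}{\varepsilon_j(\theta)^2}\Big\}+(\Lambda(\sigma)+\Lambda(s))|t|^2.\tag{3.2.2}$$

*A term with $\varepsilon_j(\theta)=0$ is read as zero.*

**Proof.** Fix $j\in\{1,\dots,r\}$. The function equal to $\kappa$ on $G_{j-1}\setminus G_j$, and to zero elsewhere, is locally bounded on $G\setminus G_j$. So it has a continuous majorant $\bar\kappa\ge1$ there. Put $\varepsilon_j=\min\{\bar\kappa^{-1/2},\operatorname{dist}(\cdot,G_j)\}$ off $G_j$, and $\varepsilon_j=0$ on $G_j$. (The distance to the empty set is $\infty$.) Then $\varepsilon_j$ is continuous, its zero set is $G_j$, and

$$\kappa\le\varepsilon_j^{-2}\quad\text{on }G_{j-1}\setminus G_j.$$

These properties persist when each $\varepsilon_j$ is replaced by $\min_{l\ge j}\varepsilon_l$, so we may assume that the $\varepsilon_j$ increase with $j$.

For $0<|u|\le1$ let

$$Q(\theta,u)=\frac{e_\theta(\sigma+\delta(\sigma)u)}{\delta(\sigma)|u|},\qquad Q(\theta,0)=0.$$

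Because $V$ is lower-$C^1$, $Q$ is jointly continuous. We construct, by downward induction, continuous functions $B_j(\theta,u)\ge0$ with $Q\le B_j$ for $\theta\in G_j$. Start with $B_r=0$. Given $B_j$, define

$$\eta_j(\theta)=\max_{|u|\le1}[Q(\theta,u)-B_j(\theta,u)]_+,\qquad B_{j-1}=B_j+\min\Big\{\eta_j(\theta),\frac{\delta(\sigma)|u|}{\varepsilon_j(\theta)^2}\Big\}.$$

The function $\eta_j$ is continuous and vanishes on $G_j$. The added term lies between $0$ and $\eta_j$, so $B_{j-1}$ is continuous. On $G_j$ we have $Q\le B_j=B_{j-1}$. On $G_{j-1}\setminus G_j$ we have both $Q\le B_j+\eta_j$ and $Q\le\delta(\sigma)|u|/\varepsilon_j^2$, so again $Q\le B_{j-1}$.

The inequality $Q\le B_0$ gives (3.2.2) for $|t|\le\delta(\sigma)$, with $|t|^2/\varepsilon_r(\theta)^2$ as the last term. Since $\varepsilon_r>0$ and $G$ is proper over $S$, the coefficient $\varepsilon_r^{-2}$ is locally bounded in $\sigma$. For $|t|>\delta(\sigma)$, the ratio $e_\theta(s)/|t|^2$ is locally bounded in $(\sigma,s)$. Now apply (M). ■

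Next we build a quadratic program that dominates the whole sum in (3.2.2) and has a unique multiplier. Let $b_0,\dots,b_m$ be the vertices of a simplex in $\mathbb R^m$ that contains the unit ball and satisfies $\sum b_i=0$. Then $\max_ib_i\cdot x\ge|x|$, and the only linear relations among the $b_i$ have equal coefficients.

For $d\ge1$, $t\in\mathbb R^m$ and $\eta,\varepsilon\in\mathbb R^d$, let $\ell(t;\eta,\varepsilon)$ be the minimum, over $y=(\rho,v,w_2,\dots,w_d)\in\mathbb R\times\mathbb R^m\times\mathbb R^{d-1}$, of

$$P(y;\eta,\varepsilon)=\eta_1\rho+\sum_{j=2}^d\eta_j(\rho-\varepsilon_jw_j)+|y|^2$$

subject to the $m+d$ constraints

$$b_i\cdot(t-\varepsilon_1v)\le\rho\quad(0\le i\le m),\qquad \varepsilon_jw_j\le\rho\quad(2\le j\le d).\tag{3.2.3}$$

**Lemma 11** *(a) For all $(t,\eta,\varepsilon)$, MFCQ holds at every feasible point, the minimizer is unique and locally bounded, and $\ell$ is locally Lipschitz.*

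*(b) If $\eta,\varepsilon\ge0$ satisfy (3.2.1), then*

$$16d\,\ell(t;\eta,\varepsilon)\ge\sum_{j=1}^d\min\{\eta_j|t|,\ |t|^2/\varepsilon_j^2\}.$$

*At $t=0$ the minimizer is $y=0$, the value is $0$, and SMFCQ holds.*

**Proof.** (a) Increasing $\rho$ relaxes every constraint, which gives MFCQ. The objective is $|y|^2$ plus a linear function, and $(\max_ib_i\cdot t,0,0)$ is feasible. So the minimizer is unique and locally bounded. Write $\rho$ as a nonnegative variable plus the largest left side in (3.2.3). The feasible set is then fixed and the objective is locally Lipschitz, so $\ell$ is locally Lipschitz.

(b) At a feasible point $\rho\ge|t-\varepsilon_1v|$, and every term of $P$ is nonnegative. This settles the value and the minimizer at $t=0$.

Let $t\ne0$ and fix $j$. If $\varepsilon_1|v|\ge|t|/2$, then $P\ge|t|^2/(4\varepsilon_1^2)\ge|t|^2/(4\varepsilon_j^2)$. Otherwise $\rho\ge|t|/2$, which gives $P\ge\eta_1|t|/2$. For $j\ge2$ there are then two cases. Either $\varepsilon_jw_j\ge|t|/4$, and $P\ge|t|^2/(16\varepsilon_j^2)$, or $\rho-\varepsilon_jw_j\ge|t|/4$, and $P\ge\eta_j|t|/4$. Thus $16\ell$ dominates each term of the sum.

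At $t=0$ and $y=0$, the multipliers $\alpha_i,\beta_j\ge0$ of the two groups in (3.2.3) are the solutions of

$$\sum_{i=0}^m\alpha_i+\sum_{j=2}^d\beta_j=\sum_{j=1}^d\eta_j,\qquad \varepsilon_1\sum_{i=0}^m\alpha_ib_i=0,\qquad \varepsilon_j(\beta_j-\eta_j)=0.$$

If $\varepsilon_1>0$, then all $\varepsilon_j>0$, so $\beta_j=\eta_j$ and $\alpha_i=\eta_1/(m+1)$. If $\varepsilon_1=0$, we still have $\beta_j=\eta_j$ whenever $\varepsilon_j>0$. By (3.2.1) these terms use up the right side of the first equation, so all other multipliers are zero. In either case the multiplier is unique. ■

We want to maximize over a family of such programs indexed by $G$, which is only a closed set. The next lemma shows that this costs no inequality constraints.

**Lemma 12** *Let $1\le k<\infty$, and let $F$ and $\Gamma=(\Gamma^1,\dots,\Gamma^p)$ be $C^k$ functions of $(y,\omega,s)\in\mathbb R^l\times\mathbb R^N\times S$. Suppose that the inner problem*

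$$H(\omega,s)=\max_y\{F(y,\omega,s)\mid\Gamma(y,\omega,s)\le0\}$$

*has a unique, locally bounded solution $y(\omega,s)$, and that $H$ is locally Lipschitz. Let $\Omega\subset\mathbb R^N$ be closed, and suppose that $V(s)=\max_{\omega\in\Omega}H(\omega,s)$, with a nonempty and locally bounded set of maximizers $\Omega(s)$.*

*Then $V$ is the value function of a $C^k$ program with $p$ inequality constraints and one equality constraint. It is an MFCQ, SMFCQ or LICQ program if that condition holds at $y(\omega,s)$ for all $s$ and all $\omega\in\Omega(s)$. The case $l=p=0$ is allowed, and gives an LICQ program.*

**Proof.** Lemma 18 in the appendix provides a closed set $X\subset\mathbb R^\nu$ and $C^k$ maps $\Phi:\mathbb R^\nu\to\mathbb R^N$ and $\pi:\mathbb R^\nu\to\mathbb R_+$ with the following properties: $\Phi$ maps $X$ properly onto $\Omega$, $D\Phi=0$ on $X$, $\pi^{-1}(0)=X$, and $\operatorname{dist}(\Phi(x),\Omega)\le\pi(x)$.

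Let $W(x,s)$ be smooth and strictly larger than the Lipschitz constant of $H(\cdot,s)$ on the closed ball with center $\Phi(x)$ and radius $\pi(x)$. Consider

$$\max_{x,y}\ F(y,\Phi(x),s)-W(x,s)\pi(x)\quad\text{subject to}\quad\Gamma(y,\Phi(x),s)\le0.$$

For given $x$ the best value is $H(\Phi(x),s)-W(x,s)\pi(x)$. If $x\notin X$, comparison with a point of $\Omega$ nearest to $\Phi(x)$ shows that this is less than $V(s)$. So the value is $V(s)$, and the solutions are the pairs with $x\in X$, $\Phi(x)\in\Omega(s)$ and $y=y(\Phi(x),s)$.

These pairs are locally bounded in $s$. Choose a smooth $R(s)$ strictly larger than their norms, and add an action $\zeta$ and the constraint

$$|x|^2+|y|^2+\zeta^2=R(s)^2.$$

The value is unchanged, and Assumption 1 holds.

At a solution $\zeta\ne0$, and the derivatives of the objective and the inequalities in $x$ and $\zeta$ vanish. Hence the equality has multiplier zero, and the multipliers of the inequalities are those of the inner problem. Its gradient is independent of the others, and any direction can be made orthogonal to it by choosing the $\zeta$ component. Each of the three qualifications is therefore inherited. ■

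**Proof of sufficiency and of the upper bound in Theorem 5.** Let $r\ge2$ and $d=r-1$, and take $\eta,\varepsilon,\Lambda$ from Lemma 10. For $\omega=(\sigma,\xi,c,M,\eta,\varepsilon)$ and $t=s-\sigma$, let

$$F=c+\xi\cdot t-(M+\Lambda(s)+1)|t|^2-16d\,P(y;\eta,\varepsilon),\tag{3.2.4}$$

and let $\Gamma\le0$ be the system (3.2.3). Put

$$\Omega=\{(\sigma,\xi,V(\sigma),\Lambda(\sigma),\eta(\theta),\varepsilon(\theta)):\theta=(\sigma,\xi)\in G\}.$$

This set is closed, because $\Lambda$ has compact sublevel sets and $G$ is proper over $S$. By (3.2.2) and Lemma 11(b),

$$H(\omega,s)\le V(s)-|s-\sigma|^2\qquad(\omega\in\Omega),$$

with equality when $s=\sigma$. So $V=\max_\Omega H$, and $\Omega(s)$ is the part of $\Omega$ where $\sigma=s$. It is nonempty and locally bounded, and on it $t=0$, so SMFCQ holds in the inner problem. Lemma 12 gives an SMFCQ program with $m+d=r+m-1$ inequality constraints.

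If $r=1$, omit $y$, $P$ and $\Gamma$. The same argument gives an LICQ program with no inequality constraints. ■

### 3.3 Other Qualifications and $C^1$ Data

The same tools fill in the rest of the table in the introduction.

**Proposition 13** *Let $V:S\to\mathbb R$ and $1\le k<\infty$.*

*(a) $V$ is the value function of a $C^k$ MFCQ program iff it is locally Lipschitz.*

*(b) $V$ is the value function of a $C^1$ SMFCQ program iff it is that of a $C^1$ LICQ program, and this holds iff it is lower-$C^1$.*

*(c) For $k\ge2$, $V$ is the value function of a $C^k$ LICQ program iff it is locally semiconvex.*

**Proof.** Necessity follows from Propositions 2(c) and 8. Sufficiency in (c) is the case $r=1$ above.

(a) By (M), $|V(s)-V(\sigma)|\le(\Lambda(\sigma)+\Lambda(s))|s-\sigma|$ for some $\Lambda$. Use (3.2.3) with $d=1$, $\varepsilon_1=0$ and $t=s-\sigma$. Take $F=c-P(y;M+\Lambda(s)+1,0)$, and let $\Omega$ be the set of $(\sigma,c,M)=(\sigma,V(\sigma),\Lambda(\sigma))$. Since $\rho\ge|t|$, we have $H\le V(s)-|s-\sigma|$ on $\Omega$, with equality when $s=\sigma$. Apply Lemma 12.

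(b) Exhaust $S$ by compact sets $S_i$. Let $\gamma_i(\tau)$ be the supremum of $e_\theta(s)/|s-\sigma|$ over $\sigma,s\in S_i$ with $0<|s-\sigma|\le\tau$. Each $\gamma_i$ is bounded and nondecreasing, and tends to $0$ with $\tau$. Choose a continuous nondecreasing $\gamma$ with $\gamma(0)=0$ and

$$\gamma(\tau)\ge\tau+\sum_i2^{-i}\frac{\gamma_i(\tau)}{1+\sup\gamma_i}.$$

Then $\varphi(t)=\int_0^{2|t|}\gamma$ is $C^1$, and $\varphi(t)\ge|t|\gamma(|t|)$. So $e_\theta(s)/\varphi(s-\sigma)$ is locally bounded. Apply (M), and repeat the case $r=1$ with $\varphi(t)$ in place of $|t|^2$. ■

### 3.4 Analytic Programs

With analytic data the rank condition reduces to a pointwise one, and the number of constraints is bounded in terms of $m$ alone.

**Theorem 14** *A function $V$ agrees near $s_0$ with the value function of a real analytic SMFCQ program iff, near $s_0$, it is subanalytic and lower-$C^1$, and $\kappa$ is finite at every point of $G$. In that case its rank near $s_0$ is at most $m+1$, and $2m$ inequality constraints suffice.*

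**Proof.** We use the standard properties of globally subanalytic sets, which we call definable (see van den Dries and Miller [7]). For necessity, the graph of $D$ over a small closed ball is compact and definable, so $V$ is definable there. The rest is Proposition 8, since finite rank makes $\kappa$ finite.

Conversely, let $S$ be a small open ball about $s_0$, on which $V$ is definable and the hypotheses hold. Then $\kappa$ and the $G_j$ are definable, and $\dim G\le m$. A real-valued definable function on a nonempty set is continuous on a relatively open subset whose complement has smaller dimension. So $\dim G_{j+1}<\dim G_j$ while $G_j$ is nonempty, and $r\le m+1$.

Let $B\subset S$ be a closed ball about $s_0$. Repeat the proof of Lemma 10 with each $G_j$ replaced by its compact part $G_j^B$ over $B$. The supremum of $\kappa$ over the points of $G^B_{j-1}$ at distance at least $\tau$ from $G^B_j$ is finite and definable in $\tau$, so it is bounded by a multiple of a power of $1/\tau$. We may thus take for $\varepsilon_j$ a small multiple of a power of $\min\{1,\operatorname{dist}(\cdot,G_j^B)\}$, before passing to minima. The $\eta_j$ are then definable as well. For $s\in B$ we may take $\Lambda$ constant. The function (3.2.4) becomes a polynomial, and $\Omega$ is compact and subanalytic.

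By the uniformization theorem (Bierstone and Milman [2], Theorem 0.1), $\Omega$ is the image of a compact analytic manifold under an analytic map. Hence it is a finite union of sets $\Psi_i([-1,1]^\nu)$, $i=1,\dots,T$, with each $\Psi_i$ analytic near the cube and $\nu\ge1$. Let $\Pi_i$ be the Lagrange interpolation polynomials with nodes $1,\dots,T$, and put

$$\Phi(x_0,x)=\sum_i\Pi_i(x_0)\Psi_i(\sin x_1,\dots,\sin x_\nu).$$

For $s\in\operatorname{int}B$, maximize $F(y,\Phi(x_0,x),s)$ subject to $\Gamma(y,\Phi(x_0,x),s)\le0$ and

$$\prod_i(x_0-i)=0,\qquad|x|^2+\zeta_1^2=4\nu,\qquad|y|^2+\zeta_2^2=1.$$

The first two equalities let $\Phi$ range over exactly $\Omega$. As before, the value is $V(s)$, and every solution has $\sigma=s$ and $y=0$.

The gradients of the equalities are independent, and the direction of increasing $\rho$ gives MFCQ. The first order conditions in $y$ determine $\lambda$ by Lemma 11, and independence then determines $\mu$. So SMFCQ holds, with at most $r+m-1\le2m$ inequality constraints. When $r=1$, omit $y$, $\Gamma$ and the last equality. ■

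## 4 Examples and Applications

We first separate SMFCQ from LICQ within strictly concave programs. We then show that the bounds in Theorem 5 are sharp, and that the rank condition is a real restriction.

### 4.1 A Quadratic Program: SMFCQ vs. LICQ

In the consumer problem of [16], Section 4.1, marginal utility of income is $25$ up to income $10$, and $5/2$ times income afterwards. The rank is one, so LICQ can be restored by changing the program. In the following examples it cannot. They are related to Robinson's quadratic program with a non-Lipschitz solution [20] (see also [15]), but here the multiplier is unique at every parameter.

Let $\eta,\varepsilon\ge0$ and $\chi$ be $C^\infty$ functions of $s$, where $\eta$ and $\varepsilon$ have the same zeros. Consider

$$V(s)=\max_{\rho,v}\Big\{-\eta\rho-\tfrac12(\rho^2+v^2)\ \Big|\ \chi-\varepsilon v\le\rho,\ \ \varepsilon v-\chi\le\rho\Big\}.\tag{4.1.1}$$

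Adding the constraint $\rho^2+v^2\le1+\eta^2+2\chi^2$, which is slack at the solution, secures Assumption 1.

LICQ holds where $\varepsilon>0$. If $\varepsilon=0$ and $\chi\ne0$, only one constraint is active. If $\varepsilon=\chi=0$, the two multipliers sum to zero, so both vanish. Thus SMFCQ holds everywhere, and $V$ is $C^1$ by [16], Corollary 10.

Where $\varepsilon>0$ and $|\chi|\le\eta\varepsilon^2$, the solution is $(\rho,v)=(0,\chi/\varepsilon)$, with multipliers $\frac12(\eta\pm\chi/\varepsilon^2)$. There

$$V=-\frac{\chi^2}{2\varepsilon^2}.$$

*Polynomial data.* Let $m=2$, $\eta=\varepsilon=s_1^2$ and $\chi=s_2$. Then $\partial^2V/\partial s_2^2=-s_1^{-4}$ at $(s_1,0)$ for $s_1\ne0$. So $V$ is not semiconvex near the origin, and it is not the value function of any $C^2$ LICQ program.

*No Hölder envelope.* Keep $\eta$ and $\chi$, and let $\varepsilon=\exp(-1/s_1^2)$. Then $\partial V/\partial s_2$ changes by $s_1^2$ over a distance $s_1^2\varepsilon^2$. So the $C^1$ conclusion of [16] cannot be improved to Hölder continuity of $\nabla V$, even with $C^\infty$ data and a strongly concave objective.

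*Failure of LICQ on a set of positive measure.* Let $m=1$, and let $E$ be a Cantor set of positive measure, with $x_i$ the midpoints of its bounded gaps. Summing bumps with rapidly decreasing coefficients, choose $\chi$ with a simple zero at each $x_i$. Then choose $\eta=\varepsilon$ vanishing exactly on $E$, with $\varepsilon(x_i)\le|\chi'(x_i)|/i$. We get $V''(x_i)\le-i^2$, so $V$ is not semiconvex near any point of $E$.

It follows that in *every* $C^2$ MFCQ program with this value function, LICQ fails at some optimal solution for each $s\in E$. Otherwise, by properness and the openness of LICQ, we would have an LICQ program near $s$, contrary to Proposition 8. The exceptional set in Corollary 9 can thus have positive measure.

### 4.2 Counting Constraints

Unbounded curvature in all directions at once requires more saturated constraints than Lemma 7 detects.

**Lemma 15** *In a $C^2$ SMFCQ program, let $z_i\to z$ in $Z$. Suppose that there are $t_i\downarrow0$ and $M_i\to\infty$ such that, for all unit vectors $u$,*

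$$V(s_i+t_iu)\le V(s_i)+t_i\,\xi(z_i)\cdot u-M_it_i^2.$$

*Then $|I_s(z)|\ge m+1$.*

**Proof.** Suppose $|I_s(z)|\le m$. Let $I=I(z)$, and let $R$ consist of all saturated constraints at $z$ except one, with $R=\emptyset$ if there are none. Then $|R|\le m-1$. By SMFCQ, the $a$-gradients of $h$ and of the $g^j$, $j\in I\setminus R$, are independent at $z$.

For large $i$ there are therefore uniformly bounded matrices $Y_i$ such that the full derivatives of these constraints at $(a_i,s_i)$ vanish on $(Y_iu,u)$ for all $u$. Since $|R|<m$, we can choose a unit vector $u_i$ such that the derivatives of the constraints in $R$ also vanish on $(Y_iu_i,u_i)$. The multiplier $\lambda_i$ is supported in $I$, so

$$Df(a_i,s_i)(Y_iu_i,u_i)=\xi(z_i)\cdot u_i.$$

The point $(a_i+t_iY_iu_i,\ s_i+t_iu_i)$ violates the constraints by $O(t_i^2)$. By MFCQ and Proposition 2(b), it can be made feasible by moving the action by $O(t_i^2)$. Hence $V(s_i+t_iu_i)\ge V(s_i)+t_i\xi(z_i)\cdot u_i-O(t_i^2)$, a contradiction. ■

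Let $V_1$ be a $C^\infty$ function on $\mathbb R^m$, with compact support in the open unit ball and equal to $-|s|^2$ near $0$. Put $x_i=(2^{-i},0,\dots,0)$ and $\tau_i=16^{-i}$, and define

$$V_{j+1}(s)=\sum_{i\ge1}i\,\tau_i^2\,V_j\Big(\frac{s-x_i}{\tau_i}\Big).\tag{4.2.1}$$

The terms are supported in disjoint balls. On the $i$th ball the gradient is $O(i\tau_i)=o(|s|)$. By induction, each $V_j$ is $C^1$ and everywhere twice differentiable, vanishes with its gradient at $0$, and takes negative values in the unit ball.

**Proposition 16** *For $r\ge2$, the function $V_r$ has rank $r$, and $p(V_r)=r+m-1$. If instead the function $V_r$ of one variable is regarded as a function of $s_1$ on $\mathbb R^m$, it has rank $r$ and needs exactly $r$ inequality constraints.*

**Proof.** Identify $G$ with $\mathbb R^m$. Twice differentiability makes $\kappa$ finite. Since $V_j$ takes negative values, $\kappa_{V_j}(0)>0$, and by scaling

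$$\kappa_{V_{j+1}}(x_i)\ge i\,\kappa_{V_j}(0)\to\infty.$$

We claim that $0\in G_{j-1}(V_j)$ and $G_j(V_j)=\emptyset$. This is clear for $j=1$. Away from the origin, $V_{j+1}$ is locally zero or a rescaled copy of $V_j$. By induction, $x_i\in G_{j-1}(V_{j+1})$ and $G_j(V_{j+1})\subset\{0\}$. The displayed estimate gives $G_j(V_{j+1})=\{0\}$, and finiteness of $\kappa(0)$ gives $G_{j+1}(V_{j+1})=\emptyset$. So $V_r$ has rank $r$.

Now take any $C^2$ SMFCQ program with value function $V_r$. We show that over the center of each rescaled copy of $V_j$ occurring in $V_r$, $2\le j\le r$, there is a point of $Z$ with at least $m+j-1$ saturated constraints.

For $j=2$, the center is a limit of centers $x_i'$ of copies of $V_1$. Near $x_i'$ the value function is $-ci|s-x_i'|^2$, with $c>0$ independent of $i$. Choose points of $Z$ over the $x_i'$, pass to a convergent subsequence, and apply Lemma 15.

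For $j>2$, the center is a limit of centers of copies of $V_{j-1}$, along which $\kappa\to\infty$. Lemma 7 adds one saturated constraint. Taking $j=r$ gives $p(V_r)\ge r+m-1$, and the reverse inequality was proved in Section 3.2.

For the last assertion, the dummy parameters change neither $\kappa$ nor the rank. The program for one variable has $r$ inequality constraints and also serves on $\mathbb R^m$. ■

This completes the proof of Theorem 5. For $m=1$ the rank determines $p(V)$, and for $m\ge2$ no better bounds in terms of $r$ and $m$ are possible.

### 4.3 A Concave Function That Is Not an SMFCQ Envelope

**Proposition 17** *There is a concave, everywhere twice differentiable function $U:\mathbb R\to\mathbb R$ that does not agree, on any neighborhood of $0$, with the value function of a $C^2$ SMFCQ program.*

**Proof.** Take $m=1$ in (4.2.1). The integral of $|V_{j+1}''|$ over the $i$th ball is $i\tau_i\|V_j''\|_{L^1}$, so all these norms are finite. Let

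$$V_\infty(s)=\sum_{j\ge1}\frac{\tau_j^2}{\|V_j''\|_{L^1}}\,V_j\Big(\frac{s-x_j}{\tau_j}\Big).$$

This function is everywhere twice differentiable, and $V_\infty''$ is integrable. By Proposition 16, it has infinite rank on every neighborhood of $0$.

Define $U$ by $U(0)=0$ and $U'(s)=-\int_0^s|V_\infty''|$. Then $U$ is concave. The function $V_\infty''$ is continuous except possibly at $0$ and at the centers of copies of $V_j$, $j\ge2$. At each such point, the integral of $|V_\infty''|$ over an interval of radius $\tau$ about it is $o(\tau)$. Hence $U$ is twice differentiable everywhere.

Finally, $V_\infty-U$ is convex, so $\kappa_U\ge\kappa_{V_\infty}$. By induction $G_j(U)\supset G_j(V_\infty)$ for all $j$. So $U$ has infinite rank on every neighborhood of $0$, and Proposition 8 applies. ■

The function $U$ satisfies the first order conclusions of the envelope theorems in [16]. By Proposition 13, it is the value function of a $C^1$ LICQ program, and of a $C^k$ MFCQ program for each finite $k$. It is only the combination of $C^2$ data, unique multipliers and finitely many constraints that excludes it.

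## 5 APPENDIX: Smooth Parameterization of Closed Sets

Maps with large sets of critical values go back to Whitney [25] (see also Kaufman [12]). We need the following version.

**Lemma 18** *Let $1\le k<\infty$, and let $\Omega\subset\mathbb R^N$ be nonempty and closed. There are a closed set $X\subset\mathbb R^\nu$ and $C^k$ maps $\Phi:\mathbb R^\nu\to\mathbb R^N$ and $\pi:\mathbb R^\nu\to\mathbb R_+$ such that $\Phi$ maps $X$ properly onto $\Omega$, $D\Phi=0$ on $X$, $\pi^{-1}(0)=X$, and $\operatorname{dist}(\Phi(x),\Omega)\le\pi(x)$ for all $x$.*

**Proof.** Let $\mathcal C$ be the middle-thirds Cantor set and $b=3^{k+1}$. Fix a smooth bump with compact support in $(0,1)$ and positive integral. On each gap of $\mathcal C+\mathbb Z$ of length $3^{-i}$, place a rescaled copy with integral $b^{-i}(b-2)/(b-1)$.

These copies have disjoint supports, height $O(3^{-ik})$ and $C^{k-1}$ norm $O(3^{-i})$. Their sum is thus $C^{k-1}$, and is bounded by a multiple of $\operatorname{dist}(\cdot,\mathcal C+\mathbb Z)^k$. Its primitive $\psi$ with $\psi(0)=0$ is $C^k$, and

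$$\psi'(c)=0,\qquad|\psi(x)-\psi(c)|\le C|x-c|^{k+1}\qquad(c\in\mathcal C+\mathbb Z,\ x\in\mathbb R).\tag{5.0.1}$$

Summing over gaps shows that $\psi$ increases by $b^{-i}/(b-1)$ across each interval of the $i$th stage of the Cantor construction. Hence, for digits $d_i\in\{0,1\}$ and $n\in\mathbb Z$,

$$\psi\Big(n+\sum_{i\ge1}2d_i3^{-i}\Big)=\frac n{b-1}+\sum_{i\ge1}d_ib^{-i}.$$

Every digit in base $b$ is a sum of $b-1$ zeros and ones. So $\phi(x)=\psi(x_1)+\dots+\psi(x_{b-1})$ maps $(\mathcal C+n)^{b-1}$ onto $[n,n+1]$. It therefore maps $X_1=\bigcup_n(\mathcal C+n)^{b-1}$ properly onto $\mathbb R$.

Let $\nu=N(b-1)$, let $\Phi$ apply $\phi$ to each of $N$ blocks of coordinates, and put $X=X_1^N\cap\Phi^{-1}(\Omega)$. Then $\Phi$ maps $X$ properly onto $\Omega$. By (5.0.1), $D\Phi=0$ on $X$ and $\operatorname{dist}(\Phi(x),\Omega)\le C'\operatorname{dist}(x,X)^{k+1}$.

Let $\Delta$ be the regularized distance to $X$ (Stein [24], Chapter VI, Theorem 2). It is comparable to $\operatorname{dist}(\cdot,X)$ and smooth off $X$, and its derivatives of order $j$ are $O(\operatorname{dist}(\cdot,X)^{1-j})$. So $\Delta^{k+1}$ is $C^k$, and a large multiple of it serves as $\pi$. ■
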